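# Which Annotator Populations Keep a Global Score after Uniform Tie-Breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary preference pipelines can replace a tied judgment by a fair coin. For Davidson comparisons with a single tie strength $\nu$, the resulting probabilities are known to admit global Bradley–Terry scores on every graph only when $\nu\in\{0,1\}$. We solve the problem when each annotator has an individual tie strength, drawn from an arbitrary law. The compatible populations form an explicit family, with exactly one member for each score scale in $(0,1/2]\cup\{1\}$. For any other population with at most $k$ types, the comparisons among any $2k+1$ responses with distinct rewards rule out global scores, and this number is optimal. For finite-mean populations, exact moment thresholds decide whether all ordered cycles have positive residual and whether the processed logit is concave. For concave or convex logits, which include every single tie strength, we also determine the sign behavior of arbitrary cycles and the worst score-projection error over all graphs and weights.

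## 1 Introduction

Direct preference optimization (DPO) fits pairwise labels by differences of response scores (Rafailov et al., 2023). When annotators may also report a tie, a simple way to obtain binary labels is to choose the winner of each tie at random. The processed probabilities can then be fitted exactly only if they are Bradley–Terry (BT) compatible, meaning that their log-odds cancel around every comparison cycle.

Anonymous (2026) settles this question when all judgments follow one Davidson model. Their Theorem 1 states that universal compatibility holds only at tie strengths $0$ and $1$. At any other strength $\nu$, every strictly ordered triangle has a residual with the sign of $1-\nu$. Their Theorem 2 gives the largest residual of a reward-ordered cycle with a fixed span.

Annotators can agree on rewards and still differ in their willingness to declare a tie. We ask what happens when such annotators are pooled. The answer cannot be obtained by averaging the known residuals, because pooling averages probabilities and compatibility concerns logits. In fact, a population can be compatible on every graph even though each of its members is incompatible on every strictly ordered triangle.

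We prove four groups of results.

(1) **The boundary for all populations.** We classify the universally compatible laws of tie strength, with no assumption on moments or support (Theorem 1(a)).

(2) **A sharp finite obstruction.** For $k$ annotator types, the triangle is replaced by a clique on exactly $2k+1$ responses. The earlier obstruction is the case $k=1$ (Theorem 1(b)).

(3) **Sign and curvature thresholds.** For nontrivial finite-mean laws, all ordered residuals are positive exactly when $\mathbb E\nu\le1$. The logit is concave exactly when $(\mathbb E\nu)^2+2\operatorname{Var}\nu\le1$ (Theorems 1(c) and 2).

(4) **Arbitrary cycles and graphs.** For concave or convex logits, we characterize the reward orderings that force a nonzero residual and find the exact fixed-span extrema (Theorems 3 and 4). These results are new even for a single tie strength.

Section 2 reviews earlier work and Section 3 defines the pooled model. Section 4 states the theorems, Section 5 draws consequences, and Section 6 gives examples. The appendices contain the complete proofs.

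## 2 Related Work

The problem combines models for ties, logistic mixtures, and the cycle structure of score models.

**Ties in paired comparisons.** Rao & Kupper (1967) and Davidson (1970) add a third outcome to the model of Bradley & Terry (1952). Szczecinski & Djebbi (2020) derive the Davidson expected-score link and its half-scale logistic case. Edwards (2025) constructs a different tie model whose half-win probabilities are BT by design. Ameli et al. (2025) let tie parameters depend on the compared items, and Ahn (2026) fits a tie width for each judge. We study the compatibility of the pooled probabilities that judge-specific parameters produce.

**Logistic mixtures.** Wang & Louis (2003) introduce the bridge distribution, the random intercept under which a logistic model stays logistic after averaging. It is a logarithmic form of a law due to Lamperti (1958). Their identity supplies the existence half of Theorem 1(a). Davidson strengths below one do not correspond to real intercepts on the same scale, so the classification needs a further argument.

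**Cycles and score approximation.** HodgeRank separates an edge field into score differences and a cyclic part (Jiang et al., 2011). Elsner & van den Driessche (2004) relate the best uniform score approximation to a maximum cycle mean. Theorem 4 uses this duality after maximizing the cycle mean over all rewards.

**What remained open.** The closest work is Anonymous (2026). Its boundary assumes one tie strength, and its sign and extremum results assume a reward-ordered cycle. For heterogeneous laws it gives the general closure and linearity criteria and a perturbation bound, but does not identify the populations that satisfy them. We reuse its linearity criterion, its analyticity argument and its path construction, as indicated in the proofs.

## 3 Pooled Comparisons and Global Scores

### 3.1 From Annotator Ties to a Pooled Link

Let $G=(V,E)$ be a finite, simple, connected comparison graph with rewards $r\in\mathbb R^V$. An annotator with tie strength $\nu\ge0$ judges a pair with reward gap $d$ by the Davidson law
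$$
(p^+,p^-,p^0)=\frac{(e^{d/2},\,e^{-d/2},\,2\nu)}{2(z+\nu)},\qquad z=\cosh(d/2).
$$
The three entries are the probabilities of a win, a loss and a tie. After uniform tie-breaking, the win probability and its logit are
$$
q_\nu(d)=\frac12+\frac{\sinh(d/2)}{2(z+\nu)},\qquad h_\nu(d)=\log\frac{e^{d/2}+\nu}{e^{-d/2}+\nu}. \tag{1}
$$
For $d>0$, $h_\nu(d)$ is positive and strictly decreasing in $\nu$. Also $h_0(d)=d$ and $h_1(d)=d/2$.

A *population* is a probability law $\mu$ on $[0,\infty)$, and its atoms are its *types*. Each judgment uses a strength $\nu\sim\mu$ drawn independently of the pair. The pooled win probability is $q_\mu=\mathbb Eq_\nu$, with logit $h_\mu=\log\{q_\mu/(1-q_\mu)\}$. A point mass $\delta_\nu$ gives the single-strength model.

Define the *effective tie strength* $\kappa$ by
$$
\frac1{z+\kappa(z)}=\mathbb E\frac1{z+\nu},\qquad\text{so that}\qquad h_\mu(d)=h_{\kappa(z)}(d). \tag{2}
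$$
At each gap, the population therefore behaves like one annotator, whose strength depends on the gap. The function $h_\mu$ is odd and real analytic.

### 3.2 Cycle Residuals

The instance $(G,r)$ is *compatible* if some $s\in\mathbb R^V$ satisfies $s_u-s_v=h_\mu(r_u-r_v)$ on every edge. The population is *universally compatible* if every instance is compatible. A cycle $v_1,\dots,v_n,v_{n+1}=v_1$ has residual
$$
R=\sum_{i=1}^n h_\mu(r_{v_{i+1}}-r_{v_i}).
$$
An instance is compatible exactly when all its residuals vanish.

A cycle is *strictly ordered* if it rises through gaps $d_1,\dots,d_j>0$, with $j\ge2$, and returns in one step. With span $S=\sum_i d_i$, its residual is $\sum_i h_\mu(d_i)-h_\mu(S)$. For triangles we write
$$
\Delta_\mu(x,y)=h_\mu(x)+h_\mu(y)-h_\mu(x+y).
$$

For positive edge weights summing to one, the score-projection error is
$$
Q_W=\min_s\sum_{\{u,v\}\in E}w_{uv}\{h_\mu(r_u-r_v)-(s_u-s_v)\}^2 .
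$$

## 4 Compatibility and Cycle Geometry

### 4.1 The Boundary for All Populations

For $0<c<1/2$, let $T_c$ have the bridge density
$$
\frac{\sin(2\pi c)}{2\pi\{\cosh(2ct)+\cos(2\pi c)\}},\qquad t\in\mathbb R, \tag{3}
$$
and let $\Lambda_c$ be the law of $\cosh T_c$. This law has a positive density on $(1,\infty)$. Its mean is infinite, because (3) decays like $e^{-2c|t|}$ and $2c<1$. Complete the family by setting $\Lambda_{1/2}=\delta_1$ and $\Lambda_1=\delta_0$.

**Theorem 1 (Compatibility boundary for annotator populations).** *Let $\mu$ be any probability law on $[0,\infty)$.*

*(a) The population is universally compatible if and only if*
$$
\boxed{\mu=\Lambda_c\quad\text{for some }c\in(0,\tfrac12]\cup\{1\}.}
$$
*In that case $h_\mu(d)=cd$, and equal rewards tie with probability $1-c$. For every other population, almost every reward vector is incompatible on any graph that contains a cycle.*

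*(b) Suppose $\mu\notin\{\delta_0,\delta_1\}$ is supported on at most $k$ points. Then every complete graph on $2k+1$ responses with distinct rewards is incompatible. For every $k\ge1$, this statement is false with $2k$ responses.*

*(c) Suppose $\mu\notin\{\delta_0,\delta_1\}$ has finite mean. Every strictly ordered cycle has positive residual if and only if $\mathbb E\nu\le1$.*

*Proof sketch.* The effective strength increases with the gap and tends to $\mathbb E\nu$. An ordered residual is therefore at least the single-strength residual computed from the longest edge. Together with a large-gap limit, this gives (c). It also excludes scales in $(1/2,1)$. The bridge identity realizes the other scales, and the link determines the population.

For (b), fix the gap between the two best responses. Triangle closure becomes a nonzero polynomial equation of degree at most $4k-2$, and a compatible clique on $n$ responses gives it $2n-2$ roots. Gaussian quadrature applied to $\Lambda_c$ attains $n=2k$. See Appendices A and B.

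Part (a) gives an observable restriction. If equal-reward responses tie with probability strictly between $0$ and $1/2$, no distribution of tie strengths is universally compatible.

**Theorem 2 (Curvature of the pooled logit).** *Let $\mu\notin\{\delta_0,\delta_1\}$ have finite mean.*

*(a) The function $h_\mu$ is concave on $(0,\infty)$ if and only if*
$$
(\mathbb E\nu)^2+2\operatorname{Var}\nu\le1. \tag{4}
$$
*Under this condition, $h_\mu''<0$ on $(0,\infty)$.*

*(b) If $\mu$ is supported on $[a,2a]$ for some $a\ge1$, then $h_\mu''>0$ on $(0,\infty)$, and every strictly ordered cycle has negative residual. The factor $2$ is the best possible uniformly in $a$: for every $b>2$, some population with the two types $1$ and $b$ has a compatible strictly ordered triangle.*

*Proof sketch.* The quantity $2h_\mu'-1$ is a ratio with an increasing denominator. Its numerator decreases to $1-(\mathbb E\nu)^2-2\operatorname{Var}\nu$, which yields (a). For (b), two variance inequalities reduce the curvature to a polynomial inequality. See Appendix C.

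For point masses, Theorems 1 and 2 recover the boundary and the sign rule in Theorem 1 of Anonymous (2026).

### 4.2 Arbitrary Cycles and Graphs

Call $\mu$ *curved* if $h_\mu''$ is strictly negative throughout $(0,\infty)$ or strictly positive throughout it. Put $\varepsilon_\mu=1$ in the first case and $\varepsilon_\mu=-1$ in the second. Every $\delta_\nu$ with $\nu\notin\{0,1\}$ is curved, with $\varepsilon_\mu=\operatorname{sign}(1-\nu)$.

Let $\rho_0<\dots<\rho_L$ be the distinct rewards on a cycle, and let $I_i=[\rho_{i-1},\rho_i]$. For $i\le j$, define
$$
N_{ij}=\#\{\text{descending steps covering }I_i\text{ and }I_j\}-\#\{\text{ascending steps covering }I_i\text{ and }I_j\}.
$$
The *crossing array* $N$ depends only on the weak ordering of the rewards. Its diagonal is zero because the cycle is closed.

**Theorem 3 (Residual sign on any cycle).** *Let $\mu$ be curved, and fix a cycle and a weak ordering of its rewards.*

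*(a) If $N=0$, then $R=0$ for all rewards with this ordering.*

*(b) If $N\ne0$ and its nonzero entries share a sign $\eta$, then $\operatorname{sign}R=\eta\varepsilon_\mu$ for all such rewards.*

*(c) If $N$ has entries of both signs, then such rewards give positive, negative and zero values of $R$.*

*Proof sketch.* Integrating the curvature over pairs of reward levels gives, for every population,
$$
R=-\sum_{i<j}N_{ij}\int_{I_i}\!\int_{I_j}h_\mu''(t-s)\,dt\,ds. \tag{5}
$$
Any one term can be made dominant by shrinking the other intervals. See Appendix D.

A strictly ordered cycle has $N_{ij}=1$ for all $i<j$, but other cycles also exclude cancellation. The *crossed cycle* $\rho_0\to\rho_2\to\rho_1\to\rho_3\to\rho_0$ has $N_{13}=1$ as its only nonzero entry. It is incompatible for every curved population, although its graph contains no strictly ordered cycle.

**Theorem 4 (Tight bounds for all cycles and graphs).** *Let $\mu$ be curved and $S>0$. Put*
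$$
f(j)=|jh_\mu(S/j)-h_\mu(S)|,\qquad M=\max_{j\ge2}\frac{f(j)}{j+1},
$$
*where $j$ ranges over integers. Consider rewards with $\max r-\min r\le S$.*

*(a) On a cycle of length $n\ge3$,*
$$
\max_r|R|=\max\Big\{\sum_{i=1}^p f(j_i):\ p\ge1,\ j_i\ge1,\ \sum_{i=1}^p(j_i+1)=n\Big\}.
$$

*(b) On every graph, some score vector fits all edge logits to within $M$. Moreover,*
$$
\boxed{\max_{G,\,w,\,r}Q_W=M^2.}
$$
*The maximum is attained by a strictly ordered cycle with equal adjacent gaps and equal weights.*

*Proof sketch.* Local moves turn an extremal cycle into rising runs from the lowest reward to the highest, each followed by one full drop. Jensen's inequality balances each run. Shortest-path distances then convert the cycle bound into scores on an arbitrary graph. See Appendix D.

## 5 Consequences of Pooling

### 5.1 Policy Recovery and Ranking

Population DPO minimizes the weighted logistic cross-entropy of the pooled probabilities over scores $s=\beta_{\rm train}\log(\pi/\pi_{\rm ref})$, where $\pi$ and $\pi_{\rm ref}$ have full support. The oracle policy at regularization level $\beta$ is $\pi^*\propto\pi_{\rm ref}e^{r/\beta}$.

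**Corollary 5 (Recovery or reversal).** *If $\mu=\Lambda_c$, population DPO with $\beta_{\rm train}=c\beta$ recovers $\pi^*$ on every instance. For every other population, there is a four-response path on which it reverses the reward order of the endpoints at every temperature.*

*Proof.* Each edge loss is uniquely minimized at the true logit. On a compatible instance the exact scores are therefore the minimizer, up to a constant. For $\Lambda_c$ they equal $cr$, which gives the first claim.

Otherwise $h_\mu$ is nonlinear, so $\Delta_\mu(x,y)\ne0$ for some $x,y>0$. Following Anonymous (2026, Proposition 20), take successive path gaps $(x+y+\epsilon,-x,-y)$ if $\Delta_\mu(x,y)>0$, and $(x,y,-x-y+\epsilon)$ otherwise. The gaps sum to $\epsilon>0$, but their logits have negative sum for small $\epsilon$. A path is fitted exactly, so its endpoints are reversed. ∎

### 5.2 Finite Designs Can Hide Incompatibility

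A finite population can agree with $\Lambda_c$ on any prescribed design.

**Proposition 6 (Compatible finite populations).** *Fix $0<c<1/2$. Suppose the edges of $(G,r)$ have at most $2k-1$ distinct nonzero absolute gaps. Then some population supported on $k$ points of $(1,\infty)$ satisfies $h_\mu(r_u-r_v)=c(r_u-r_v)$ on every edge.*

The proof is in Appendix B. A complete graph with $2k$ equally spaced rewards has $2k-1$ distinct gaps, so this proposition gives the sharpness in Theorem 1(b).

## 6 Examples

**A compatible population of incompatible annotators.** Let $\nu=1+2C^2$ with $C$ standard Cauchy. A change of variables in (3) shows that its law is $\Lambda_{1/4}$. Almost every annotator has a negative residual on every strictly ordered triangle, yet the pooled logit is exactly $d/4$.

**A closed triangle with few ties.** Take $\mu=0.9\,\delta_0+0.1\,\delta_{20}$. Equal rewards tie with probability $2/21$, so $0<\kappa(1)<1$, while $\mathbb E\nu=2$. By Lemma 8, $\Delta_\mu(t,t)$ is positive for small $t$ and negative for large $t$. Some strictly ordered triangle is therefore compatible. By Theorem 1(b), no complete design on five distinct rewards is.

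**The two moment thresholds differ.** Take $\mu=\frac12\delta_0+\frac12\delta_2$. Its mean is one, so every strictly ordered cycle has positive residual. Condition (4) fails, so $h_\mu''(y)>0$ at some $y>0$. By (5), a crossed cycle with middle gap $y$ and short outer gaps has negative residual.

## 7 Conclusion

With individual tie strengths, the two compatible Davidson models extend to an explicit continuum, and no scale between $1/2$ and $1$ occurs. Every nontrivial population with $k$ types is exposed by any clique of $2k+1$ distinct rewards. For curved populations, the crossing array decides the sign behavior of every cycle, and one explicit maximum gives the worst fit over all designs.

The classification in Theorem 1(a) is unconditional within the model, while the sign results have a narrower scope. The moment thresholds assume a finite mean, and the convexity condition in Theorem 2(b) is only sufficient. Annotators share one reward vector throughout.

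## A The Effective Tie Strength

Throughout the appendices, $h=h_\mu$ and $z\ge1$. Primes on $\kappa$ denote derivatives in $z$. Parts (i) and (ii) of the next lemma are standard properties of reciprocal Stieltjes transforms, and we include direct proofs.

**Lemma 7.**

*(i) We have $\kappa>0$ unless $\mu=\delta_0$. Also $\kappa'\ge0$, with strict inequality unless $\mu$ is a point mass. As $z\to\infty$, $\kappa(z)\to\mathbb E\nu$.*

*(ii) The function $z^2\kappa'(z)$ is nondecreasing. If $\mathbb E\nu<\infty$, its limit is $\operatorname{Var}\nu\in[0,\infty]$.*

*(iii) If $\mu$ is supported on $[a,b]$, then $a\le\kappa\le b$ and*
$$
\kappa'\le\frac{(\kappa-a)(b-\kappa)}{(z+a)(z+b)},\qquad \kappa''\le-\frac{2\kappa'}{z+b}.
$$
*The first of these two bounds is an equality when $\mu$ is supported on $\{a,b\}$.*

*Proof.* Put $U=(z+\nu)^{-1}$ and $m_j=\mathbb EU^j$. Since $0<U\le1/z$, we may differentiate under the expectation, obtaining $m_j'=-jm_{j+1}$. From $\kappa=1/m_1-z$,
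$$
\kappa=\frac{\mathbb E[\nu zU]}{\mathbb E[zU]},\qquad \kappa'=\frac{\operatorname{Var}U}{m_1^2},\qquad \kappa''=-\frac{2J}{m_1^2},
$$
where
$$
J=m_3-\frac{m_2^2}{m_1}=\min_{\lambda\in\mathbb R}\mathbb E[U(U-\lambda)^2].
$$
Part (i) follows, using $zU\uparrow1$ and monotone convergence for the limit.

Taking $\lambda=m_1$ gives $J\le z^{-1}\operatorname{Var}U$. Hence $\kappa''\ge-2\kappa'/z$, that is, $(z^2\kappa')'\ge0$. With an independent copy $\tilde\nu$ of $\nu$,
$$
z^4\operatorname{Var}U=\frac12\,\mathbb E\frac{(\nu-\tilde\nu)^2z^4}{(z+\nu)^2(z+\tilde\nu)^2}\ \uparrow\ \operatorname{Var}\nu .
$$
Since $zm_1\to1$, this proves (ii).

In (iii), $U$ lies in $[(z+b)^{-1},(z+a)^{-1}]$, which gives $a\le\kappa\le b$. Taking expectations in $\{(z+a)^{-1}-U\}\{U-(z+b)^{-1}\}\ge0$ gives the inequality of Bhatia & Davis (2000),
$$
\operatorname{Var}U\le\Big(\frac1{z+a}-m_1\Big)\Big(m_1-\frac1{z+b}\Big),
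$$
with equality for laws on the endpoints. Substituting $m_1=(z+\kappa)^{-1}$ gives the bound on $\kappa'$. Finally, $U\ge(z+b)^{-1}$ implies $J\ge\operatorname{Var}U/(z+b)$, which is the bound on $\kappa''$. ∎

**Derivatives of the link.** Put
$$
D=1+\kappa^2+2z\kappa,\qquad P=1-\kappa^2-2(z^2-1)\kappa'.
$$
Differentiating (2), with $dz/dd=\frac12\sinh(d/2)$, gives
$$
h'(d)=\frac{1+z\kappa-(z^2-1)\kappa'}{D}=\frac12+\frac{P}{2D},\qquad h''(d)=\frac{\sinh(d/2)}{2D^2}\,\Gamma(z), \tag{6}
$$
where $\Gamma=\frac12(P'D-PD')$. Explicitly,
$$
\Gamma=\{\kappa^2-1+2(z^2-1)\kappa'\}\{\kappa+(z+\kappa)\kappa'\}-\{(\kappa+2z)\kappa'+(z^2-1)\kappa''\}D. \tag{7}
$$
For a point mass, $\Gamma=\nu(\nu^2-1)$. In particular, $h_\nu$ is strictly concave on $[0,\infty)$ when $0<\nu<1$.

**Lemma 8.**

*(i) A strictly ordered cycle of span $S$ has positive residual whenever $0<\kappa(\cosh(S/2))<1$.*

*(ii) If $0<\mathbb E\nu<\infty$, then both $h(t)-t/2$ and $\Delta_\mu(t,t)$ tend to $-\log\mathbb E\nu$ as $t\to\infty$.*

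*Proof.* (i) Put $\nu_*=\kappa(\cosh(S/2))$. The function $\kappa$ is nondecreasing and $h_\nu(d)$ decreases in $\nu$ for $d>0$. Thus $h(d_i)\ge h_{\nu_*}(d_i)$, while $h(S)=h_{\nu_*}(S)$. Strict concavity and $h_{\nu_*}(0)=0$ give $h_{\nu_*}(d_i)>(d_i/S)h_{\nu_*}(S)$. Sum over $i$.

(ii) By (2) and Lemma 7(i),
$$
h(t)-\frac t2=\log\frac{1+\kappa e^{-t/2}}{e^{-t/2}+\kappa}\longrightarrow-\log\mathbb E\nu.
$$
Now use $\Delta_\mu(t,t)=2\{h(t)-t/2\}-\{h(2t)-t\}$. ∎

## B Proofs of the Compatibility Boundary

### Proof of Theorem 1(a)

**Reduction to a linear link.** This step is the criterion of Anonymous (2026, Theorem 8). Universal compatibility forces $h(x+y)=h(x)+h(y)$ for $x,y>0$. Continuity and oddness then give $h(d)=cd$. Conversely, this link is fitted by the scores $cr$ on every graph.

**Possible scales.** Since $0<h_\nu(d)\le d$ for $d>0$, equation (2) gives $0<c\le1$. Suppose $1/2<c<1$. Then $h_1(d)<h(d)<h_0(d)$ for all $d>0$, so $0<\kappa(z)<1$ for all $z>1$. Lemma 8(i) gives $\Delta_\mu(1,1)>0$, contradicting linearity.

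**Existence.** The cases $c=1$ and $c=1/2$ follow from (1). For $0<c<1/2$, put $\alpha=2c$. We verify the bridge identity of Wang & Louis (2003) from the classical integral
$$
\int_{\mathbb R}\frac{e^{i\xi s}\,ds}{\cosh s+\cos\theta}=\frac{2\pi\sinh(\theta\xi)}{\sin\theta\,\sinh(\pi\xi)},\qquad 0<\theta<\pi.
$$
This integral follows by shifting the contour by $2\pi i$ and taking the residues at $i(\pi\pm\theta)$. With $\theta=\pi\alpha$, it shows that (3) has Fourier transform
$$
\frac{\sinh(\pi\xi)}{\alpha\sinh(\pi\xi/\alpha)}.
$$
Letting $\xi\to0$ confirms that (3) has total mass one.

Let $L_0$ be independent of $T_c$, with the logistic distribution function $\sigma(t)=(1+e^{-t})^{-1}$. Its characteristic function is $\pi\xi/\sinh(\pi\xi)$. Multiplying the two transforms shows that $L_0+T_c$ has the law of $L_0/\alpha$. Hence $\mathbb E\sigma(t-T_c)=\sigma(\alpha t)$ for all $t$. Equation (1) and the addition formula for $\tanh$ give
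$$
q_{\cosh t}(d)=\tfrac12\{\sigma(d/2+t)+\sigma(d/2-t)\}.
$$
Since $T_c$ is symmetric, $q_{\Lambda_c}(d)=\sigma(\alpha d/2)=\sigma(cd)$.

**Uniqueness and tie probability.** By (1), the link determines $m_1(z)=\mathbb E(z+\nu)^{-1}$ for $z>1$. The derivatives of $m_1$ at $z=2$ determine all moments of the bounded variable $(2+\nu)^{-1}$. They therefore determine its law, and hence $\mu$. If $h(d)=cd$, differentiating $q_\mu$ at zero gives $m_1(1)=c$. The tie probability at zero gap is $\mathbb E\{\nu/(1+\nu)\}=1-c$.

**Generic incompatibility.** We use the analyticity argument of Anonymous (2026, Theorem 11). If $h$ is nonlinear, choose $x,y>0$ with $\Delta_\mu(x,y)\ne0$. Along a fixed cycle, the rewards $0,x,x+y,0,\dots,0$ give residual $\Delta_\mu(x,y)$. The residual is thus a nonzero real-analytic function of $r$, and its zero set has Lebesgue measure zero. ∎

### Proof of Theorem 1(b)

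With $X=e^{d/2}$, equation (1) reads
$$
q_\nu(d)=\frac{X(X+\nu)}{X^2+2\nu X+1},\qquad 1-q_\nu(d)=\frac{1+\nu X}{X^2+2\nu X+1}.
$$
Average over the types and clear the common denominator. This gives
$$
e^{h(d)}=\frac{XA(X)}{B(X)},
$$
where $A$ and $B$ are polynomials of degree at most $2k-1$ that are positive on $(0,\infty)$.

Fix $x>0$, and now write $X=e^{x/2}$ and $Y=e^{y/2}$. The equation
$$
h(x+y)-h(y)=h(x) \tag{8}
$$
is equivalent to
$$
XA(XY)B(Y)-e^{h(x)}A(Y)B(XY)=0.
$$
The left side is a polynomial in $Y$ of degree at most $4k-2$.

Suppose this polynomial vanishes identically. Then (8) holds for all $y$, so $h'$ has period $x$. But $h'(y)$ is a rational function of $e^{y/2}$, and a rational function taking one value infinitely often is constant. Thus $h$ is linear. By part (a), the only finitely supported populations with a linear link are $\delta_0$ and $\delta_1$, which are excluded. Equation (8) therefore has at most $4k-2$ real solutions.

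Now let $r_1>\dots>r_n$ be compatible on the complete graph, and take $x=r_1-r_2$. Each $y_j=r_2-r_j$, for $2\le j\le n$, solves (8). This is trivial for $j=2$ and is triangle closure for $j\ge3$. By oddness, each $-x-y_j$ is also a solution. We have found $n-1$ distinct nonnegative solutions and $n-1$ distinct negative ones. Hence $2n-2\le4k-2$, or $n\le2k$.

Sharpness follows from Proposition 6, applied to $2k$ equally spaced rewards. ∎

### Proof of Proposition 6

The construction is rational Gaussian quadrature (see Gautschi, 2004). Adding gaps if necessary, let $d_1,\dots,d_{2k-1}>0$ be distinct and include all nonzero absolute edge gaps. Put
$$
z_j=\cosh(d_j/2),\qquad \Pi(\nu)=\prod_{j=1}^{2k-1}(z_j+\nu),\qquad d\tau=\frac{d\Lambda_c}{\Pi}.
$$
The measure $\tau$ has a positive density on $(1,\infty)$ and integrates every polynomial of degree at most $2k-1$.

The Gram matrix of $1,\nu,\dots,\nu^{k-1}$ is positive definite. Hence there is a monic polynomial $p$ of degree $k$ with $\int pg\,d\tau=0$ whenever $\deg g<k$. If $p$ changed sign fewer than $k$ times in $(1,\infty)$, the product $g$ of the corresponding linear factors would give $\int pg\,d\tau\ne0$. So $p$ has distinct roots $\nu_1,\dots,\nu_k>1$.

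Let $\ell_i$ be the Lagrange polynomials for these roots, and put $\omega_i=\int\ell_i\,d\tau$. Division by $p$ shows that
$$
\int F\,d\tau=\sum_i\omega_iF(\nu_i)\qquad\text{whenever }\deg F\le2k-1.
$$
Taking $F=\ell_i^2$ gives $\omega_i>0$. Define $\mu=\sum_i\omega_i\Pi(\nu_i)\delta_{\nu_i}$. Taking $F=\Pi$ shows that $\mu$ has mass one. Taking $F=\Pi/(z_j+\nu)$ shows that $\mu$ and $\Lambda_c$ give the same mean to $(z_j+\nu)^{-1}$. By (2), $h_\mu(d_j)=cd_j$. Oddness covers negative and zero gaps. ∎

### Proof of Theorem 1(c)

Suppose $\mathbb E\nu\le1$. If $\mu$ is a point mass, $\kappa$ is a constant in $(0,1)$. Otherwise $\kappa$ is positive and increases strictly to $\mathbb E\nu$. In both cases $0<\kappa<1$ everywhere, and Lemma 8(i) applies. If $1<\mathbb E\nu<\infty$, Lemma 8(ii) gives $\Delta_\mu(t,t)<0$ for large $t$. ∎

## C Proofs of the Curvature Conditions

### Proof of Theorem 2(a)

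Write $P=1-\kappa^2-2(1-z^{-2})\,z^2\kappa'$. By Lemma 7, $P$ is nonincreasing with limit
$$
P_\infty=1-(\mathbb E\nu)^2-2\operatorname{Var}\nu .
$$
It is strictly decreasing unless $\mu$ is a point mass. Also $D'=2\kappa+2(z+\kappa)\kappa'>0$.

If $P_\infty\ge0$, then $P>0$ everywhere, because $\delta_1$ is excluded. Hence $P'D-PD'<0$, and (6) gives $h''<0$ on $(0,\infty)$.

If $P_\infty<0$, including the case $P_\infty=-\infty$, then $h'(d_0)<1/2$ for some $d_0>0$. Concavity would imply $h(d)-d/2\to-\infty$, contradicting Lemma 8(ii). ∎

### Proof of Theorem 2(b)

For a point mass at $\nu>1$, we have $\Gamma=\nu(\nu^2-1)>0$. Otherwise $1\le a<\kappa<2a$. Since $2a\le2\kappa$, Lemma 7(iii) gives $\kappa''\le-2\kappa'/(z+2\kappa)$. Substitute this in (7) and discard the nonnegative term containing $(\kappa')^2$. The result is
$$
\Gamma\ge\kappa(\kappa^2-1)-\kappa'K,\qquad K=(\kappa^2+1)z+4\kappa-2\kappa z^2+\frac{2D(2\kappa z+1)}{z+2\kappa}. \tag{9}
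$$

Put $K_*=(1+\kappa)(z+\kappa)(z+2\kappa)$. Expansion gives
$$
\begin{aligned}
(z+2\kappa)(K_*-K)={}&(1+3\kappa)z^3+(5\kappa-1)z^2\\
&+(2\kappa^3+8\kappa^2-14\kappa)z+(4\kappa^4+4\kappa^3-10\kappa^2-2).
\end{aligned}
$$
Each of the four coefficients is increasing in $\kappa$ on $[1,\infty)$. At $\kappa=1$ the right side equals $4(z-1)(z+1)^2\ge0$. Thus $K\le K_*$.

Next use the bound on $\kappa'$ in Lemma 7(iii). The ratios $(z+\kappa)/(z+a)$ and $(z+2\kappa)/(z+2a)$ are both at most $\kappa/a$, and $\kappa(2a-\kappa)<a^2$. Therefore
$$
\kappa'K_*\le(\kappa-a)(1+\kappa)\frac{(2a-\kappa)\kappa^2}{a^2}<(\kappa-a)(1+\kappa)\kappa\le\kappa(\kappa^2-1).
$$
By (9), $\Gamma>0$, so $h''>0$ on $(0,\infty)$. Strict convexity gives $h(d_i)<(d_i/S)h(S)$, and summing shows that ordered residuals are negative.

**Sharpness.** Fix $b>2$ and take $\mu=(1-\epsilon)\delta_1+\epsilon\delta_b$. At $z=1$, equation (7) and the equality case of Lemma 7(iii) give
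$$
\Gamma(1)=(1+\kappa)\{\kappa(\kappa-1)-3(1+\kappa)\kappa'\}=(\kappa^2-1)\Big\{\kappa-\frac{3(1+\kappa)(b-\kappa)}{2(1+b)}\Big\}.
$$
As $\epsilon\downarrow0$, we have $\kappa(1)\downarrow1$, and the last factor tends to $(4-2b)/(1+b)<0$. Fix $\epsilon>0$ with $\Gamma(1)<0$. Then $h$ is strictly concave near zero on the positive axis, so $\Delta_\mu(t,t)>0$ for small $t>0$. Since $\mathbb E\nu>1$, Lemma 8(ii) gives $\Delta_\mu(t,t)<0$ for large $t$. Continuity supplies a compatible strictly ordered triangle. ∎

## D Proofs for Arbitrary Cycles and Graphs

### Proof of Theorem 3

For an interval $I$ of length $d$, Taylor's formula gives
$$
h(d)=h'(0)d+\int_0^d(d-t)h''(t)\,dt=h'(0)d+\iint_{s<t,\ s,t\in I}h''(t-s)\,ds\,dt.
$$
Apply this to the reward interval of each step, with a plus sign for ascents and a minus sign for descents. The linear terms cancel around the cycle. A pair $s<t$ in the interiors of $I_i$ and $I_j$ receives total coefficient $-N_{ij}$. Since $N_{ii}=0$, this proves (5).

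For a curved population, every double integral in (5) has sign $-\varepsilon_\mu$. This proves (a) and (b).

For (c), choose $i<j$ with $N_{ij}\ne0$. Give $I_i$ and $I_j$ length one and every other interval length $\epsilon$. As $\epsilon\downarrow0$, all other terms in (5) vanish, because $h''$ is locally bounded. Hence
$$
R\longrightarrow-N_{ij}\int_0^1\!\int_1^2h''(t-s)\,dt\,ds=N_{ij}\Delta_\mu(1,1),
$$
and $\Delta_\mu(1,1)\ne0$. Entries of opposite signs thus give residuals of opposite signs. The set of positive interval lengths is connected, so $R$ also takes the value zero. ∎

### Proof of Theorem 4

Both $jh(S/j)$ and $h(S)$ lie in $(0,S]$. So $f(j)\le S$, and the maximum defining $M$ exists. Put $g=\varepsilon_\mu h$. This function is odd and is concave on $[0,\infty)$, with $g(0)=0$. It is therefore subadditive there, and $f(j)=jg(S/j)-g(S)$.

**(a)** Reversing a cycle negates its residual. It suffices to maximize
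$$
\Phi(t)=\sum_{i=1}^n g(t_{i+1}-t_i),\qquad t\in[0,S]^n,\quad t_{n+1}=t_1.
$$
Call a strictly negative step a *drop*. Choose a maximizer with the fewest drops. If it has none, then $\Phi=0$ and the upper bound holds. Otherwise consider two consecutive steps, and move only the point between them.

1. *Steps $-x,-y$ with $x,y>0$.* Replace them by $0,-(x+y)$. Subadditivity shows that $\Phi$ does not decrease, and there is one fewer drop. So consecutive drops do not occur.

2. *A peak, with steps $x\ge0$ and $-y<0$.* If $x\ge y$, the replacement $x-y,0$ removes a drop without decreasing $\Phi$. Hence $x<y$. By concavity, $g(x+\lambda)-g(y+\lambda)$ is nondecreasing in $\lambda\ge0$. We may therefore raise the peak to $S$.

3. *A valley, with steps $-y<0$ and $x\ge0$.* If $x\ge y$, the replacement $0,x-y$ gives the same contradiction. Hence $x<y$, and the same monotonicity lets us lower the valley to $0$.

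Each replacement moves a point to the value of one of its neighbors, so it stays in $[0,S]$. Raising a peak or lowering a valley preserves both maximality and the set of drops. We may therefore apply these two moves successively to all peaks and valleys.

Afterward, every drop goes from $S$ to $0$. Between successive drops there are $j_i\ge1$ nonnegative steps with sum $S$, and $\sum_i(j_i+1)=n$. Jensen's inequality gives $\Phi\le\sum_if(j_i)$. Conversely, concatenating runs of $j_i$ equal steps, each followed by a full drop, attains this value.

**(b)** Since $f(1)=0$, part (a) gives $|R|\le nM$ on every cycle of length $n$. Replace each edge by two arcs, and give the arc $v\to u$ length $M+h(r_u-r_v)$. A simple directed cycle with $n\ge3$ arcs has length $nM+R\ge0$. One with two arcs has length $2M\ge0$.

Shortest-path distances $s_u$ from a fixed vertex therefore exist, and they satisfy
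$$
s_u-s_v\le M+h(r_u-r_v).
$$
Exchanging $u$ and $v$ gives $|h(r_u-r_v)-(s_u-s_v)|\le M$ on every edge. The weights sum to one, so $Q_W\le M^2$.

Finally, let $j$ attain $M$. Take the strictly ordered cycle with $j$ gaps equal to $S/j$ and all weights equal to $1/(j+1)$. For any scores, the signed edge errors sum to $\pm f(j)$. By the Cauchy–Schwarz inequality, their mean square is at least $f(j)^2/(j+1)^2=M^2$. Hence $Q_W=M^2$ on this design. ∎
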